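\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\sgn{{\rm sgn}}
\def\supp{{\rm supp}}

\title{Newton Pursuit for $L_q$ $(0\le q<1)$ Regularized Gaussian Compressive Sensing:
Global Superlinear Convergence and Its Sharp Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods for $L_q$ regularization are known to be fast once they have identified a
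support. If the signal has small entries, the true support is found only late in the run. We
determine the speed of the whole run in compressive sensing with an $m\times n$ Gaussian matrix.
The $s$-sparse signal is fixed and its magnitudes are spread evenly near zero, as is typical of
Gaussian or uniform entries. Let $q\in[0,1)$, $1<\rho<\min\{3/2,\,2-q\}$ and $m\ge C_0s\log n$,
where $C_0$ does not depend on the dimensions. We show that proximal Newton pursuit, started at
zero with a decreasing penalty parameter, has with high probability an error of at most
$\sqrt s\exp(-\rho^k)$ after $k$ iterations. With small Gaussian noise, this rate persists down
to the noise level. Both limits on $\rho$ are sharp for noiseless data. Until the error reaches a
constant, no method that selects indices by gradient magnitude, and reads at most a
$1/{\rm polylog}(s)$ fraction of the columns, has order above $3/2$. For $q>0$, $n\ge16m$, step
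sizes bounded away from zero and supports of size at most $2s$, no choice of penalty parameters
gives Newton pursuit an order above $2-q$. The main tool is an entrywise bound for adaptively
chosen Newton systems that all use the same random matrix.
\end{abstract}

\section{Introduction}
The subject of this paper is the $L_q$ norm regularized least squares problem
\begin{equation}\label{solq}
\min_{x\in\R^n}~F_\lambda(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_q^q ,
\end{equation}
where $A\in\R^{m\times n}$, $\lambda>0$, $q\in[0,1)$ and $\|x\|_q^q=\sum_{x_i\ne0}|x_i|^q$. In
compressive sensing (CS), $b$ consists of measurements of an $s$-sparse signal $x^*$, and
\eqref{solq} is a means of recovering that signal.

Zhou, Xiu, Wang and Peng \cite{ZXWP} proposed proximal semismooth Newton pursuit (PSNP), which
alternates a proximal gradient step with a Newton step on the resulting support. Under a
second-order sufficient condition they proved quadratic convergence for every $q\in[0,1)$. Like
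the other fast rates for \eqref{solq}, theirs applies after the support has stopped changing. For
a signal with Gaussian entries, the smallest magnitude is about $1/s$, so the true support is not
in place until the error is very small. This leaves open whether Newton steps improve the order
of convergence while the support is still being found, and how the answer depends on $q$. We
settle both questions for Gaussian matrices and signals of this kind.

\subsection{Prior arts}
{\bf a) Case $q=0$.} Under restricted isometry conditions, hard thresholding pursuit (HTP)
converges linearly from zero and stops after $O(\log(\|x^*\|/\min_{x^*_i\neq0}|x_i^*|))$
iterations \cite{Foucart}, and also after $O(s)$ iterations \cite{BFH}. Related geometric
bounds and continuation rules appear in \cite{JJL,HJLL,ZLLWY}. For the signals studied here, the
first bound is $O(\log s)$. The Newton methods of \cite{ZXQ,ZPX} converge quadratically near
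their limit. See \cite{SMZ} for a recent subspace Newton scheme.

{\bf b) Case $q\in(0,1)$.} Proximal gradient sequences that converge to a local minimizer do so
linearly \cite{HLMY}. The regularized Newton method of \cite{WPY} is eventually superlinear, and
PSNP is eventually quadratic \cite{ZXWP}. The exponent $2-q$ is known from iteratively reweighted
least squares (IRLS), which has this order in a neighbourhood of $x^*$ determined by its smallest
nonzero entry \cite{DDFG}; see also \cite{LXY}. Phase diagram experiments in \cite{XGWZ} suggest
that recovery improves as $q$ decreases to $1/2$ and changes little afterwards.

{\bf c) Iterations with random data.} Conditioning a Gaussian matrix on its past products with
vectors goes back to \cite{Bolthausen,BM}. State evolution was extended in \cite{CCPV} to
iterations with smooth, strongly convex saddle point updates. We need more than averaged
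predictions, namely a bound on every coordinate through a growing number of discontinuous
selections. An order $3/2$, caused by a cubic error term similar to ours, was found in
\cite{CPT} for alternating minimization with fresh samples at each iteration.

\begin{table}[ht]
\centering\small
\caption{Convergence rates for CS, each under the assumptions of its reference.}
\begin{tabular}{llll}
\toprule
Algorithm & $q$ & Where the rate applies & Rate\\
\midrule
HTP, SDAR \cite{Foucart,HJLL} & $0$ & from zero & linear, then finite\\
NL0R \cite{ZPX} & $0$ & after support identification & quadratic\\
IRLS \cite{DDFG} & $(0,1)$ & near $x^*$ & order $2-q$\\
HpgSRN \cite{WPY} & $(0,1)$ & after support identification & superlinear\\
PSNP \cite{ZXWP} & $[0,1)$ & after support identification & quadratic or finite\\
Algorithm \ref{alg} & $[0,1)$ & from zero & any order below $\min\{3/2,2-q\}$\\
\bottomrule
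\end{tabular}
\end{table}

\subsection{Contributions}
Throughout, $A$ is Gaussian, $x^*$ is fixed and satisfies Assumption \ref{ass}, and
\[
\rho_q:=\min\{3/2,\,2-q\}.
\]
\begin{itemize}
\item[A.] \textit{Superlinear convergence from the first iteration.} For $1<\rho<\rho_q$ and
$m\ge C_0s\log n$, PSNP with continuation in $\lambda$ reaches error $\sqrt s\,\varepsilon$ from
noiseless data in $\lceil\log_\rho\log(1/\varepsilon)\rceil$ iterations, with high probability
(Theorem \ref{thm:upper}). No constant depends on $m$, $n$ or $s$. For $q=0$, recovery is exact
after $\log_\rho\log s+O(1)$ iterations. To our knowledge, this is the first dimension-free
superlinear rate for $L_q$ regularized CS that holds before the support is identified.

\item[B.] \textit{Matching lower bounds for noiseless data.} Up to error $O(1)$, order $3/2$ cannot be
exceeded by any gradient pursuit that reads at most $n/(\log s)^{17}$ columns
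(Theorem \ref{thm:lower}). This class includes PSNP, HTP and CoSaMP. For $q>0$ and $n\ge16m$,
order $2-q$ cannot be exceeded by PSNP with full Newton steps, step sizes bounded away from zero
and supports of size at most $2s$ (Theorem \ref{thm:bias}). Hence the best order improves as $q$
decreases to $1/2$ and is constant on $[0,1/2]$. This is a counterpart, for convergence speed, of
the observation in \cite{XGWZ}.

\item[C.] \textit{Entrywise control of adaptive Newton systems.} We find the law of a Wishart
matrix given the solutions of adaptively chosen linear systems, and use it to bound each
coordinate of the next solution (Theorem \ref{thm:entry}). No sample splitting is needed.
\end{itemize}

\subsection{Organization}
Section \ref{sec:pre} fixes the notation and the model. Section \ref{sec:entry} proves the
entrywise bound. Section \ref{sec:alg} states the algorithm and establishes its rate, and
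Section \ref{sec:sharp} gives the lower bounds. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We use $\|\cdot\|$ for the Euclidean and spectral norms, $\one_i$ for the $i$th unit vector and
$A_i$ for the $i$th column of $A$. For an index set $T$, the matrix $P_T$ is the coordinate
projector and $A_T$ is the column submatrix. We write $S^*=\supp(x^*)$, $s=|S^*|$,
$t_i=|x_i^*|$ and $h(w)=\sgn(w)|w|^{q-1}$.

Two standard facts are needed; see \cite[Chapters 8 and 9]{FR}. Let $Z\in\R^{m'\times p}$, with
$m'\ge p$, have independent $N(0,1/m)$ entries.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-u^2/2}$, all singular values of $\sqrt m\,Z$ lie
within $\sqrt p+u$ of $\sqrt{m'}$.
\item[(G2)] If $\psi$ is $L$-Lipschitz in the Frobenius norm, then
$\E e^{u(\psi(Z)-\E\psi(Z))}\le e^{u^2L^2/(2m)}$ for all $u\in\R$.
\end{itemize}
Recall also that a real Lipschitz function on a subset of a Euclidean space extends to the whole
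space with the same constant.

\subsection{Proximal operator of the $L_q$ norm}
\begin{proposition}\label{prop:prox}
Let $\theta>0$, let $w$ minimize $\frac12(w-z)^2+\theta^{2-q}\|w\|_q^q$ over $\R$, and put
$\kappa_q=\min_{u>0}(u/2+u^{q-1})\in[1,3/2]$. Then $w=0$ if $|z|<\kappa_q\theta$, and $w\neq0$
if $|z|>\kappa_q\theta$. If $w\ne0$, then
\begin{equation}\label{prox}
z=w+q\theta^{2-q}h(w),\qquad \theta^{2-q}|w|^{q-2}\le\frac1{2(1-q)},\qquad
\frac{2(1-q)}{2-q}\le\frac wz\le1 .
\end{equation}
\end{proposition}
This is a rescaling of \cite[Proposition 2.3]{ZXWP}. The last relation in \eqref{prox} follows
from the first two. When $|z|=\kappa_q\theta$, we choose $w=0$.

\subsection{Sensing model}
The entries of $A$ are independent $N(0,1/m)$ variables, and $b=Ax^*+\zeta$, where
$\zeta\sim N(0,\nu^2I)$ is independent of $A$ and $\nu\ge0$. Let $N(t)=|\{i\in S^*:t_i\le t\}|$.

\begin{assumption}\label{ass}
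For some $\mu\ge1$, we have $\|x^*\|^2\le\mu s$, $N(t)\le\mu st$ for all $t>0$, and
$N(t)\ge st/\mu$ for $\mu/s\le t\le1$.
\end{assumption}

The magnitudes $1/s,2/s,\dots,1$ satisfy this with $\mu=2$. Suppose instead that the nonzero
entries are drawn independently from a bounded density that has finite variance and is bounded
below on $[-1,1]$. Then the assumption holds with probability $1-\varepsilon$ for some $\mu$
independent of $s$. Its three parts follow from Markov's inequality, Daniels' theorem
\cite[Chapter 9]{SW} and Chernoff bounds over dyadic $t$, respectively.

Assumption \ref{ass} has two consequences. First, the $j$th smallest magnitude is at least
$j/(\mu s)$. Hence, for every nonincreasing $g\ge0$,
\begin{equation}\label{sum}
\sum_{i\in S^*}g(\min\{t_i,1\})\le\mu s\int_0^1g(t)\,dt .
\end{equation}
Second, for $\mu/s\le r\le1$,
\begin{equation}\label{band}
\mathcal B(r):=\{i\in S^*:\ r/(2\mu^2)<t_i\le r\}\quad\text{satisfies}\quad
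|\mathcal B(r)|\ge sr/(2\mu).
\end{equation}

\section{Entrywise Analysis of Adaptive Newton Systems}\label{sec:entry}
In this section, $B\in\R^{m\times p}$ has independent $N(0,1/m)$ entries, $W=I-B^\top B$,
$\delta\in(0,1/60]$, $n\ge m$ and $\beta=\sqrt{(\log n)/m}$. The letter $C$ denotes absolute
constants.

\begin{definition}[\textbf{Query}]
A \emph{query} is a pair $(c,D)$, where $c\in\R^p$ and $D$ is diagonal with entries in $[0,3]$.
Its \emph{answer} is $(u,Wu)$, where
\[
u=c+DWu .
\]
A sequence of queries is \emph{adaptive} if each is a measurable function of the earlier answers.
\end{definition}

Answers are only used when $\|W\|\le5\delta$, in which case $\|(I-DW)^{-1}\|\le2$ and
$\det(I-DW)>0$. For an adaptive sequence $(c^l,D^l)$ with solutions $u^l$, let $\mathcal F_j$ be
generated by the first $j$ answers. Let $V_j={\rm span}(u^1,\dots,u^j)$, with orthogonal
projector $P_j$. Note that $WP_j$ is $\mathcal F_j$-measurable. We assume throughout that
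\begin{equation}\label{size}
(j+1)^2p\le c_0\delta^2m
\end{equation}
for a sufficiently small absolute constant $c_0$.

\subsection{The conditional law}
Consider first a fixed subspace $V$ with projector $P$, and put $Q=I-P$ and $G=B^\top B$. Split
$BQ$ into its components in and orthogonal to the range of $BP$. This shows that, given $WP$, the
matrix $W$ is distributed as
\begin{equation}\label{wishart}
W(Z)=Q(I-Z^\top Z)Q-X,\qquad X=-WP-PWQ+QWP(PGP)^\dagger PWQ,
\end{equation}
where $Z$ is $(m-\dim V)\times p$ with independent $N(0,1/m)$ entries. Here $X$ is symmetric and
is a function of $WP$. Denote the law of $W(Z)$ by $\gamma_V$.

For fixed $\dim V$, this law is weakly continuous in $(P,WP)$ as long as $PGP$ is positive
definite on $V$. Conditioning $\gamma_V$ on $Wu$, for a fixed $u\notin V$, gives
$\gamma_{V+\R u}$. To see this, apply the same splitting to the Wishart matrix $QZ^\top ZQ$ on
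$V^\perp$.

If $\|WP\|\le\delta$, then \eqref{wishart} gives
\begin{equation}\label{Xbound}
\|X\|\le3\delta,\qquad\|X\one_i\|\le2\ell_i,\qquad\ell_i:=\|P\one_i\|+\|PW\one_i\|.
\end{equation}
By (G1) and \eqref{size}, the set $\mathcal Z_0=\{Z:\|I-Z^\top Z\|\le\delta\}$ has probability at
least $3/4$ when $\dim V\le j$. On this set, $\|W(Z)\|\le4\delta$.

Fix a continuous function $\chi$ with values in $[0,1]$ such that $\chi(W)=1$ for
$\|W\|\le4\delta$ and $\chi(W)=0$ for $\|W\|\ge5\delta$. Let $\widetilde\P$ have density
proportional to $\chi(W)$ with respect to $\P$. Then $\P\le\widetilde\P$ on subsets of
$\{\|W\|\le\delta\}$. The determinants in the next lemma are of Kac--Rice type \cite{AW}; we give
a direct proof.

\begin{lemma}\label{lem:law}
On the event $\|WP_j\|\le\delta$, the $\widetilde\P$-conditional law of $W$ given $\mathcal F_j$
is proportional to $\chi J\,d\gamma_{V_j}$. Here $J(W)$ is the product of $\det(I-D^lW)$ over
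those $l\le j$ with $u^l\notin V_{l-1}$.
\end{lemma}
\begin{proof}
The claim is clear for $j=0$. Assume it for $j-1$ and condition on $\mathcal F_{j-1}$. Then
$V=V_{j-1}$ and $(c,D)=(c^j,D^j)$ are fixed, and $W$ has law $H\,d\gamma_V$ with $H$ bounded and
continuous.

We have $u^j\in V$ if and only if $c\in(I-DW)V$, and this is decided by $\mathcal F_{j-1}$. In
that case the answer is already known and nothing changes. So assume $u^j\notin V$.

Let $u_\epsilon=(I-DW)^{-1}(c+\epsilon g)$, where $g$ is an independent standard Gaussian vector,
and let $f_\epsilon$ be the density of $\epsilon g$. The joint law of $(W,u_\epsilon)$ is
\[
H(W)\det(I-DW)\,f_\epsilon(u-DWu-c)\,\gamma_V(dW)\,du .
\]
The factor $f_\epsilon$ depends on $W$ only through $Wu$. For bounded continuous $\Phi$, put
\[
K_\Phi(u,y)=\int\Phi(W')H(W')\det(I-DW')\,\gamma_{V+\R u}(dW'),
\]
where $\gamma_{V+\R u}$ is formed from the data $WP_{j-1}$ and $Wu=y$. For each fixed $u$,
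condition $\gamma_V$ on $Wu$. For every bounded continuous $\Psi$, this gives
\[
\E\big[\Phi(W)\,(K_1\Psi)(u_\epsilon,Wu_\epsilon)\big]
=\E\big[(K_\Phi\Psi)(u_\epsilon,Wu_\epsilon)\big],
\]
because both sides equal the integral of $f_\epsilon K_1K_\Phi\Psi$ against the same measure.

The functions $K_1$ and $K_\Phi$ are bounded, and they are continuous where $u\notin V$. By
dominated convergence, the identity therefore holds for $\epsilon=0$. Finally, $K_1>0$ when
$\|WP_j\|\le\delta$, since $\chi=1$ on $\mathcal Z_0$. Hence the conditional expectation of
$\Phi(W)$ is $K_\Phi/K_1$, as claimed.
\end{proof}

\subsection{Entrywise bounds}
\begin{lemma}\label{lem:one}
Let $(c,D)$ be an $\mathcal F_j$-measurable query with solution $u$, and define $\ell_i$ by
\eqref{Xbound} with $P=P_j$. For each $i$, the probability that $\|W\|\le\delta$ and
\[
|(Wu)_i|>10\delta|c_i|+C\|c\|(\ell_i+\beta)
\]
is at most $9n^{-6}$.
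\end{lemma}
\begin{proof}
Condition on $\mathcal F_j$ with $\|WP_j\|\le\delta$, and write $W=W(Z)$. Below, $\P$ and $\E$
refer to the Gaussian law of $Z$.

On $\mathcal Z_1=\{Z:\|W(Z)\|\le5\delta\}$ we have $\|ZQ\|\le3/2$. So $Z\mapsto W(Z)$ is
$3$-Lipschitz there in the Frobenius norm. On the ball $\|W\|\le5\delta$, the function
\[
\psi(W)=\one_i^\top W(I-DW)^{-1}c
\]
is $4\|c\|$-Lipschitz in the spectral norm, and $\log J$ is $6j\sqrt p$-Lipschitz in the
Frobenius norm. Extend $\psi(W(Z))$ and $\log J(W(Z))$ from $\mathcal Z_1$ to Lipschitz functions
$\tilde\psi$ and $L$ of $Z$. Subtract a constant from $L$ so that $\E L=0$.

\emph{Removing the determinants.} By (G2) and \eqref{size}, $\E e^{2L}\le2$ and $\E e^{-L}\le2$.
The Cauchy--Schwarz inequality gives
$\E[e^L;\mathcal Z_0]\ge\P(\mathcal Z_0)^2/\E e^{-L}\ge1/4$. By Lemma \ref{lem:law} and
Cauchy--Schwarz again, any event $\mathcal A$ has conditional $\widetilde\P$-probability at most
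\begin{equation}\label{tilt}
4\,\E[e^L;\mathcal A\cap\mathcal Z_1]\le6\,\P(\mathcal A\cap\mathcal Z_1)^{1/2}.
\end{equation}

\emph{The mean of $\tilde\psi$.} Let $O=I-2\one_i\one_i^\top$. Then $ZO$ has the same law as $Z$,
and $\mathcal Z_0$ is invariant under $Z\mapsto ZO$. We have $\|OQ-QO\|\le4\|P_j\one_i\|$ and
$\|OXO-X\|\le4\|X\one_i\|$. Hence, for $Z\in\mathcal Z_0$,
\[
\|W(ZO)-OW(Z)O\|\le C\ell_i .
\]
Since $O$ commutes with $D$,
\[
\psi(OWO)=-\psi(W)+2c_i\,\one_i^\top W(I-DW)^{-1}\one_i .
\]
It follows that $|\tilde\psi(Z)+\tilde\psi(ZO)|\le20\delta|c_i|+C\|c\|\ell_i$ on $\mathcal Z_0$.
By (G2), there is some $Z\in\mathcal Z_0$ for which both $\tilde\psi(Z)$ and $\tilde\psi(ZO)$ lie
within $C\|c\|/\sqrt m$ of $\E\tilde\psi$. Therefore
\[
|\E\tilde\psi|\le10\delta|c_i|+C\|c\|(\ell_i+\beta).
\]
Finally, (G2) gives $\P(|\tilde\psi-\E\tilde\psi|>C\|c\|\beta)\le2n^{-12}$ for a suitable $C$.
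Now apply \eqref{tilt}.
\end{proof}

The next step removes the term $\|P_jW\one_i\|$ from the bound.

\begin{theorem}[\textbf{Entrywise bound}]\label{thm:entry}
Assume \eqref{size}. Let $j\ge0$ adaptive queries be followed by an $\mathcal F_j$-measurable
query $(c,D)$ with solution $u$. Outside an event of probability $n^{-3}$, the inequality
$\|W\|\le\delta$ implies
\[
|(Wu)_i|\le10\delta|c_i|+C^{j+1}\|c\|\big(\|P_j\one_i\|+\beta\big)\qquad\text{for all }i .
\]
\end{theorem}
\begin{proof}
Write $\ell_i^{(l)}=\|P_l\one_i\|+\|P_lW\one_i\|$. For $1\le l\le j$, let $v\in V_{l-1}$ minimize
$\|c^l-(I-D^lW)v\|$, and let $\bar c$ be the resulting residual vector. Then $(\bar c,D^l)$ is an
$\mathcal F_{l-1}$-measurable query with solution $\bar u=u^l-v$.

Apply Lemma \ref{lem:one} to these $j$ queries and to $(c,D)$, for every $i$. The total failure
probability is at most $9(j+1)pn^{-6}\le n^{-3}$. We have
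$|\bar c_i|\le|\bar u_i|+3|(W\bar u)_i|$, $30\delta\le1/2$ and
$|\bar u_i|\le2\|\bar c\|\,\|P_l\one_i\|$. Therefore
\[
|(W\bar u)_i|\le C\|\bar c\|\big(\|P_l\one_i\|+\ell_i^{(l-1)}+\beta\big).
\]

Write a unit vector $y\in V_l$ as $y'+r\bar u$ with $y'\in V_{l-1}$. The vector $\bar c$ is
orthogonal to $(I-D^lW)V_{l-1}$, so $|r|\|\bar c\|\le\|(I-D^lW)y\|\le3/2$. This gives
$\|r\bar u\|\le3$ and $\|y'\|\le4$. Taking the supremum of $|(Wy)_i|$ over $y$ yields
\[
\|P_lW\one_i\|\le C\big(\|P_l\one_i\|+\ell_i^{(l-1)}+\beta\big).
\]
Since $\ell_i^{(0)}=0$ and $\|P_l\one_i\|$ is nondecreasing in $l$, we obtain
$\ell_i^{(j)}\le C^j(\|P_j\one_i\|+\beta)$. Substitute this into the bound for $(c,D)$.
\end{proof}

\section{Proximal Newton Pursuit with Continuation}\label{sec:alg}
The following method is PSNP \cite{ZXWP} with full Newton steps and a varying penalty parameter.

\begin{algo}\label{alg}
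Set $x^0=0$. For $k=1,2,\dots$, choose $\alpha_k,\theta_k>0$ and put
$\lambda_k=\theta_k^{2-q}/\alpha_k$.
\begin{enumerate}
\item \emph{Proximal step.} Compute $z^k=x^{k-1}+\alpha_kA^\top(b-Ax^{k-1})$,
$w^k={\rm Prox}_{\alpha_k\lambda_k\|\cdot\|_q^q}(z^k)$ and $S_k=\supp(w^k)$.
\item \emph{Newton step.} With $\Lambda_i^k=-q(1-q)\lambda_k|w_i^k|^{q-2}$, find $x^k$ supported
in $S_k$ such that
\begin{equation}\label{newton}
A_i^\top(Ax^k-b)+q\lambda_kh(w_i^k)+\Lambda_i^k(x_i^k-w_i^k)=0,\qquad i\in S_k .
\end{equation}
\end{enumerate}
\end{algo}

\begin{theorem}[\textbf{Global superlinear convergence}]\label{thm:upper}
Let $q\in[0,1)$, $1<\rho<\rho_q$ and $\varrho=(\rho+\rho_q)/2$. There is $\eta=\eta(q)\in(0,1/10]$
such that, for every $\alpha\in[1-\eta,1)$, there are constants $\theta_*\in(0,1/e)$, $C_0$ and
$C$, depending only on $(q,\rho,\mu,\alpha)$, with the following property.

Let $x^*$ satisfy Assumption \ref{ass} and let $C_0s\log n\le m\le n$, $n\ge2$. Run
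Algorithm \ref{alg} with
\[
\alpha_k=\alpha,\qquad\theta_1\in[\theta_*^2,\theta_*],\qquad\theta_{k+1}=\theta_k^\rho .
\]
With probability at least $1-1/n$, the following hold for all $k\ge1$ with
$\theta_k^\varrho\ge\nu\sqrt{\log n}$.
\begin{itemize}
\item[1)] \textbf{(Support)} $\{i:t_i\ge2\theta_k\}\subseteq S_k\subseteq\{i:t_i>\theta_k/2\}$.
\item[2)] \textbf{(Rate)} $\|x^k-x^*\|\le C\sqrt s\,\theta_k^\varrho\le\sqrt s\,\exp(-\rho^k)$.
\item[3)] \textbf{(Descent)} System \eqref{newton} is positive definite, and
\[
F_{\lambda_k}(w^k)\le F_{\lambda_k}(x^{k-1})-\tfrac{1-\alpha}4\|w^k-x^{k-1}\|^2,\qquad
F_{\lambda_k}(x^k)\le F_{\lambda_k}(w^k)-\tfrac18\|x^k-w^k\|^2 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
By part 3), both line search tests in \cite{ZXWP} are passed with their parameter
$\sigma=1-\alpha$. The two exponents in $\rho_q$ have simple sources. At threshold $\theta$, about
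$s\theta$ entries are missed, and their norm is about $\sqrt s\,\theta^{3/2}$. For $q>0$, each
large entry also has a bias of about $\lambda\approx\theta^{2-q}$. The difficulty is to show that
these errors are spread over the coordinates of the next gradient, although the missed set
depends on $A$.
\end{remark}

\subsection{One iteration}
Put $a=\varrho-1$ and $\theta_0=1$, so that $\rho-1<a<\min\{1/2,1-q\}$. In this section, $C$
depends only on $(q,\rho,\mu)$, and $C_q$ only on $q$. The parameters are chosen in the order
$\eta,\alpha,\theta_*,\delta,C_0$.

We have $\theta_k/\theta_{k-1}\le\theta_k^{1-1/\rho}$. Moreover, for fixed $C$ and $r>0$,
\begin{equation}\label{small}
\sup_{k\ge1}C^k\theta_k^r\to0\qquad\text{as }\theta_*\to0 .
\end{equation}
We take $C_0$ large enough that $\beta\sqrt s\le\delta$. Only indices $k$ with
$\theta_k^{1+a}\ge\nu\sqrt{\log n}$ are considered.

We first analyze the \emph{restricted run}, in which all coordinates outside $S^*$ are held at
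zero. Write the noise as $\omega A_0$, where $\omega=\nu\sqrt m$ and $A_0$ is an additional
Gaussian column. Put $B=[A_0,A_{S^*}]$, $W=I-B^\top B$, $x_0^*=\omega$ and $x_0^k=0$. The
restricted run depends only on $B$, and $\omega\beta\le\theta_k^{1+a}$.

On $\{0\}\cup S^*$, define $e^k=x^k-x^*$ and $\xi^k=We^k$. For $i\in S^*$,
\begin{equation}\label{z}
z_i^k-x_i^*=(1-\alpha)e_i^{k-1}+\alpha\xi_i^{k-1}.
\end{equation}
System \eqref{newton} becomes $e^k=c^k+D^kWe^k$, where
\begin{equation}\label{query}
(c_i^k,D_{ii}^k)=
\begin{cases}
\Big(\dfrac{\Lambda_i^k(w_i^k-x_i^*)-q\lambda_kh(w_i^k)}{1+\Lambda_i^k},\
\dfrac1{1+\Lambda_i^k}\Big),&i\in S_k,\\[2ex]
(-x_i^*,\,0),&i\notin S_k .
\end{cases}
\end{equation}
By \eqref{prox} and $\alpha\ge0.9$, we have $-5/9\le\Lambda_i^k\le0$. Thus $e^0,e^1,\dots$ solve
an adaptive sequence of queries, the first being $(-x^*,0)$.

Let $\pi_i^k=\min\{t_i,\ \theta_k\max\{1,t_i\}\}$, so that $\pi_i^0=t_i$. We shall prove by
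induction that
\begin{equation}\tag{H$_k$}
|\xi_i^k|\le\eta(\pi_i^k+\theta_{k+1})\quad\text{and}\quad|e_i^k|\le C_1\pi_i^k
\qquad\text{for all }i\in S^*,
\end{equation}
where $C_1\ge2$ depends only on $q$ and $(C_1+1)\eta\le1/10$. For the current $k$, put
\[
\varphi_i=\min\{t_i,\ \theta_k^{1+a}t_i^{-a}\}\le\min\{t_i,\theta_k\}\le\pi_i^k .
\]

\begin{lemma}\label{lem:select}
Assume {\rm(H$_{k-1}$)}. Then part 1) of Theorem \ref{thm:upper} holds for the restricted run,
and $|c_i^k|\le C_q\varphi_i$ for $i\in S^*$. For $i\in S_k$,
\begin{equation}\label{w}
0.7(1-q)\le w_i^k/x_i^*\le1.3,\qquad|w_i^k-x_i^*|\le C_q\pi_i^{k-1}.
\end{equation}
Moreover, the first inequality of {\rm(H$_k$)} implies the second.
\end{lemma}
\begin{proof}
By \eqref{z},
\begin{equation}\label{zerr}
|z_i^k-x_i^*|\le(C_1+1)\eta(\pi_i^{k-1}+\theta_k)\le0.1(t_i+\theta_k).
\end{equation}
Hence $|z_i^k|<\theta_k$ if $t_i\le\theta_k/2$, and $|z_i^k|>1.5\,\theta_k$ if
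$t_i\ge2\theta_k$. This proves part 1).

For $i\in S_k$, we have $|z_i^k-x_i^*|\le0.3t_i$ and $\theta_k\le2\pi_i^{k-1}$. By \eqref{prox},
also $|w_i^k-z_i^k|\le C_q\theta_k$. These facts give \eqref{w}, and \eqref{query} then gives
$|c_i^k|\le C_q\lambda_kt_i^{q-1}\le C_q\varphi_i$. For $i\in S^*\setminus S_k$, we have
$|c_i^k|=t_i\le4\varphi_i$. The constants obtained here do not depend on $C_1$.

Finally, $|e_i^k|=t_i\le2\pi_i^k$ for $i\in S^*\setminus S_k$. For $i\in S_k$, we have
$\theta_k\le2\pi_i^k$, so the first inequality of (H$_k$) yields
$|e_i^k|\le|c_i^k|+3|\xi_i^k|\le(C_q+1)\pi_i^k$. This fixes $C_1$.
\end{proof}

When $q>1/2$, successive errors are nearly parallel, because the bias dominates them. We
therefore subtract a nonadaptive approximation of the bias and the noise. Let
\[
\tau=\theta_{k-1}/(4\mu^2),\qquad T=\{i\in S^*:t_i>\tau\}.
\]
For small $\theta_*$ we have $\tau\ge2\theta_k$, so $T\subseteq S_k$. Let $h_T$ have entries
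$h(x_i^*)$ on $T$ and zero elsewhere. Define $u'$, $u''$ and $v$ by
\[
u'=-h_T+P_TWu',\qquad u''=-\one_0+P_TWu'',\qquad v=q\lambda_ku'+\om u'' .
\]
Then $e^k-v$ solves the query $(\tilde c,D^k)$, where
\begin{equation}\label{ctilde}
\tilde c=c^k+q\lambda_kh_T+\omega\one_0+(D^k-P_T)Wv,\qquad\tilde c_0=0 .
\end{equation}

Let $\mathcal E$ be the event that $\|W\|\le\delta$ and that the conclusion of
Theorem \ref{thm:entry} holds in each of the following cases:
\begin{itemize}
\item with $j=0$, for $e^0$ and for $u'$ and $u''$ with each of the at most $s+1$ possible sets $T$;
\item for each $k$ with $s\theta_{k-1}\ge4\mu^3$, for the sequence $e^0,\dots,e^{k-1},u',u''$
followed by $(\tilde c,D^k)$.
\end{itemize}
In the second case $(k+3)^2\le C\log n$, so \eqref{size} holds for large $C_0$. By (G1) and a
union bound, $\P(\mathcal E)\ge1-1/(2n)$.

By \eqref{sum}, $\|h_T\|\le\tau^{q-1+a}(\sum_it_i^{-2a})^{1/2}\le C\sqrt s\,\tau^{q-1+a}$. Hence,
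on $\mathcal E$ and for $i\in S^*$,
\begin{equation}\label{aux}
|(Wu')_i|\le C\delta\big(|(h_T)_i|+\tau^{q-1+a}\big),\qquad|(Wu'')_i|\le C\beta .
\end{equation}

\begin{lemma}\label{lem:rem}
On $\mathcal E$, assume {\rm(H$_{k-1}$)}. Then, for $i\in S^*$,
\[
|(Wv)_i|\le C\delta\varphi_i+C\theta_k^{1+a},\qquad
|\tilde c_i|\le C(\varphi_i+\theta_k^{1+a}),\qquad
\|\tilde c\|\le C\sqrt s\,\theta_k^{1+a}\theta_{k-1}^{1/2-a}.
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{aux}, since $\lambda_k|(h_T)_i|\le C\varphi_i$,
$\lambda_k\tau^{q-1+a}\le C\theta_k^{1+a}$ and $\omega\beta\le\theta_k^{1+a}$. We claim that
\begin{equation}\label{cpoint}
|\tilde c_i|\le C(\varphi_i+\theta_k^{1+a})\,\pi_i^{k-1}/t_i .
\end{equation}
For $i\notin T$ we have $\pi_i^{k-1}=t_i$, and \eqref{cpoint} follows from \eqref{ctilde} and
Lemma \ref{lem:select}.

For $i\in T$, write $D_i=D_{ii}^k$. Then
\[
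c_i^k+q\lambda_kh(x_i^*)=D_i\Lambda_i^k(w_i^k-x_i^*)
-q\lambda_kD_i\big(h(w_i^k)-h(x_i^*)\big)-q\lambda_k(D_i-1)h(x_i^*).
\]
By \eqref{w}, $|\Lambda_i^k|+|D_i-1|\le C\lambda_kt_i^{q-2}\le C\theta_k/t_i\le C\pi_i^{k-1}/t_i$
and $|h(w_i^k)-h(x_i^*)|\le Ct_i^{q-2}\pi_i^{k-1}$. So each of the three terms is at most
$C\lambda_kt_i^{q-2}\pi_i^{k-1}\le C\varphi_i\pi_i^{k-1}/t_i$ in absolute value. The bound on
$|D_i-1|$ also controls $(D_i-1)(Wv)_i$. This proves \eqref{cpoint}, and with it the second bound.

Finally, \eqref{cpoint} and \eqref{sum} give
\[
\|\tilde c\|^2\le Cs\,\theta_k^{2+2a}\int_0^1t^{-2a}\min\{1,\theta_{k-1}/t\}^2\,dt
\le Cs\,\theta_k^{2+2a}\theta_{k-1}^{1-2a}. \qedhere
\]
\end{proof}

We next show that no combination of past errors concentrates on one coordinate. The reason is
that each iteration misses its own band of entries, and those entries determine the coefficients
of the combination.

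\begin{lemma}\label{lem:lev}
On $\mathcal E$, assume {\rm(H$_0$)}, \dots, {\rm(H$_{k-1}$)} and $s\theta_{k-1}\ge4\mu^3$. Let
$P$ project onto ${\rm span}(e^0,\dots,e^{k-1},u',u'')$. Then, for $i\in S^*$,
\[
\|P\one_i\|\le C^k\Delta\,\pi_i^{k-1}/\theta_{k-1},\qquad\Delta:=(s\theta_{k-1})^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $y=\sum_{l<k}\gamma_le^l+\gamma'u'+\gamma''u''$ be a unit vector, and put
$\Gamma_j=\gamma_0+\dots+\gamma_j$. By \eqref{band}, each of the bands $\mathcal B(\tau)$ and
$\mathcal B(\theta_j/2)$, $j<k$, contains an index $i$ with $|y_i|\le C\Delta$. We evaluate $y$ at
these indices. By Lemma \ref{lem:select}, $e_i^l=-x_i^*$ whenever $t_i\le\theta_l/2$.

On $\mathcal B(\tau)$, both $u'$ and $u''$ vanish, so $y_i=-\Gamma_{k-1}x_i^*$. Therefore
\[
|\Gamma_{k-1}|\theta_{k-1}\le C\Delta .
\]
Next, $y_0=-\omega\Gamma_{k-1}-\gamma''$. Using \eqref{aux}, $\beta\le\Delta$ and
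$\omega\beta\le\theta_{k-1}$, we get $|\gamma''u_i''|\le C\Delta$ for all $i\in S^*$.

On $\mathcal B(\theta_{k-1}/2)\subseteq T$, we have
$y_i=-\Gamma_{k-1}x_i^*+\gamma'u_i'+\gamma''u_i''$. For small $\delta$, \eqref{aux} gives
$|u_i'|\ge\tau^{q-1}/C$ on this band and $|u_i'|\le C\tau^{q-1}$ everywhere. Hence
$|\gamma'u_i'|\le C\Delta$ for all $i$.

For $j<k-1$, the band $\mathcal B(\theta_j/2)$ and the bounds $|e_i^l|\le C_1\theta_l$ now give
\[
|\Gamma_j|\theta_j\le C\Big(\Delta+\sum_{j<l<k}|\gamma_l|\theta_l\Big)
\le C\Big(\Delta+|\Gamma_j|\theta_{j+1}+2\sum_{j<l<k}|\Gamma_l|\theta_l\Big).
\]
For small $\theta_*$, the term with $\theta_{j+1}$ is absorbed into the left side. Downward
induction on $j$ yields $|\Gamma_j|\theta_j\le C^k\Delta$, and so
$|\gamma_l|\theta_l\le2C^k\Delta$.

The ratio $\pi_i^l/\theta_l$ is nondecreasing in $l$. Thus
$\sum_{l<k}|\gamma_le_i^l|\le C^k\Delta\,\pi_i^{k-1}/\theta_{k-1}$ for a larger $C$. On $S^*$, the
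vectors $u'$ and $u''$ are supported in $T$, where $\pi_i^{k-1}/\theta_{k-1}\ge1/(4\mu^2)$. So
$|y_i|$ obeys the claimed bound, and we take the supremum over $y$.
\end{proof}

\subsection{Convergence analysis}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on $\mathcal E$.

\emph{The induction.} For $i\in S^*$,
\[
|\xi_i^0|\le10\delta t_i+C\beta(\sqrt{\mu s}+\omega)\le10\delta t_i+C(\delta+\theta_1^{1+a}).
\]
So (H$_0$) holds once $\theta_*$, and then $\delta$, are small.

Assume (H$_0$), \dots, (H$_{k-1}$). Suppose first that $s\theta_{k-1}\ge4\mu^3$. Combine
Theorem \ref{thm:entry} with Lemmas \ref{lem:rem} and \ref{lem:lev}, and use
$(\theta_k/\theta_{k-1})\pi_i^{k-1}\le\pi_i^k$. This gives
\begin{align}
|\xi_i^k|&\le|(Wv)_i|+10\delta|\tilde c_i|+C^k\|\tilde c\|\big(\|P\one_i\|+\beta\big)\notag\\
&\le\big(C\delta+C^k(\theta_k/\theta_{k-1})^a\big)\pi_i^k+C^k\theta_k^{1+a}.\label{key}
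\end{align}
Suppose instead that $s\theta_{k-1}<4\mu^3$. Then $t_i\ge1/(\mu s)$ implies
$\theta_k\le C\pi_i^k$, and Lemma \ref{lem:rem} gives
$\|W(e^k-v)\|\le\|\tilde c\|\le C(\theta_k/\theta_{k-1})^a\theta_k$. So \eqref{key} holds in this
case too.

Since $1+a>\rho$, relations \eqref{key} and \eqref{small} give the first inequality of (H$_k$).
Lemma \ref{lem:select} gives the second.

\emph{The rate.} By \eqref{sum}, $\|\varphi\|\le C\sqrt s\,\theta_k^{1+a}$. Therefore
\[
\|P_{S^*}e^k\|\le q\lambda_k\|h_T\|+\|P_TWv\|+2\|\tilde c\|\le C\sqrt s\,\theta_k^{1+a}.
\]
By \eqref{small}, this is at most $\sqrt s\,\theta_{k+1}\le\sqrt s\exp(-\rho^k)$.

\emph{Removing the restriction.} The columns $A_i$ with $i\notin\{0\}\cup S^*$ are independent of
the restricted run. Except with probability $4n^{-7}$, we have
$|A_i^\top Be^k|\le4(k+1)\beta\|Be^k\|$ for all such $i$ and all $k\ge0$. The right side is at
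most $C(\delta+\theta_1^{1+a})<\theta_1$ for $k=0$. It is at most
$C(k+1)\theta_k^{1+a}<\theta_{k+1}$ for $k\ge1$. Hence none of these indices is ever selected,
and Algorithm \ref{alg} coincides with the restricted run. This proves parts 1) and 2).

\emph{Descent.} Both $w^k$ and $x^{k-1}$ are supported in $S^*$. The definition of the proximal
step therefore gives a decrease of at least $\frac12(1/\alpha-1-\delta)\|w^k-x^{k-1}\|^2$. This
suffices when $\delta\le(1-\alpha)/2$.

The matrix $M$ of system \eqref{newton} satisfies $M\succeq(1-\delta-5/9)I\succeq0.4I$. Put
$d=x^k-w^k$. By \eqref{query} and \eqref{prox},
\[
d_i=D_{ii}^k\big(\xi_i^k+x_i^*-z_i^k-(1-\alpha)q\lambda_kh(w_i^k)\big),\qquad i\in S_k .
\]
So (H$_k$), \eqref{zerr} and \eqref{w} give $|d_i|\le C_q\eta|w_i^k|$. Taylor's formula and
$\lambda_k|w_i^k|^{q-2}\le C_q$ then yield
\[
F_{\lambda_k}(x^k)-F_{\lambda_k}(w^k)\le-\tfrac12d^\top Md+C_q\eta\|d\|^2\le-\tfrac18\|d\|^2
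\]
for a small enough $\eta=\eta(q)$.
\end{proof}

\begin{corollary}\label{cor:upper}
In the setting of Theorem \ref{thm:upper}, the following hold with probability at least $1-1/n$.
\begin{itemize}
\item[1)] If $\nu=0$, then $S_k=S^*$ for $k\ge1+\log_\rho\log(2\mu s)$. If also $q=0$, then
$x^k=x^*$ for these $k$.
\item[2)] If $0<\nu\sqrt{\log n}\le\theta_*^\varrho$ and $\theta_1$ is suitably chosen, then
$\|x^k-x^*\|\le C\nu\sqrt{s\log n}$ for some $k\le1+\log_\rho\log(1/(\nu\sqrt{\log n}))$.
\end{itemize}
\end{corollary}
\begin{proof}
For 1), use $\theta_k\le\exp(-\rho^{k-1})$ and $t_i\ge1/(\mu s)$ on $S^*$. For 2), choose
$\theta_1\in[\theta_*^\rho,\theta_*]$ so that $\theta_k^\varrho=\nu\sqrt{\log n}$ for some $k$.
\end{proof}

\section{Sharpness of the Order}\label{sec:sharp}
In this section, $\nu=0$ and $r^k=b-Ax^k$.

\subsection{The limit $3/2$}
\begin{definition}[\textbf{Gradient pursuit}]
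A \emph{gradient pursuit} starts from $x^0=0$ and $I_0=\emptyset$. At iteration $k$, it computes
$A^\top r^{k-1}$. It enlarges $I_{k-1}$ to $I_k$ by adding indices with $A_i^\top r^{k-1}\ne0$ in
decreasing order of $|A_i^\top r^{k-1}|$, reading each column as it is added. It then chooses
$x^k$ supported in $I_k$. The number of added indices and the vector $x^k$ may be any measurable
functions of $b$ and of the gradients and columns seen so far.
\end{definition}

Such a method may perform any computation on the columns it has read. Examples are HTP, CoSaMP
\cite{NT}, and Algorithm \ref{alg} with any $q$ and any parameters chosen from this information.

\begin{theorem}\label{thm:lower}
Let $x^*$ satisfy Assumption \ref{ass} and let $4s\le m\le n$. There are constants $C_2$ and
$s_0$, depending only on $\mu$, such that the following holds for $s\ge s_0$. Any given gradient
pursuit satisfies, with probability at least $1-1/s$,
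\[
\|x^k-x^*\|\ge\sqrt s\,\epsilon_k,\qquad\epsilon_k:=\Big(\frac s{C_2m}\Big)^{2(3/2)^k},
\]
for all $k$ with $\sqrt s\,\epsilon_k\ge1$ and $|I_k|\le n/(\log s)^{17}$.
\end{theorem}
\begin{proof}
Define decreasing sequences by
\[
\sigma_0=\frac1{3\mu},\qquad\tau_k=\frac{\sigma_{k-1}}4\sqrt{\frac sm},\qquad
\sigma_k^2=\frac{2^{-k}\tau_k^3}{16\mu^5}.
\]
Assumption \ref{ass} gives $\|x^*\|\ge\sqrt s\,\sigma_0$. Solving the recursion for
$\log(1/\sigma_k)$ gives
\[
\log(1/\sigma_k)\le(3/2)^k\big(\tfrac32\log(m/s)+C(\mu)\big).
\]
So $\sigma_k\ge\epsilon_k$ for a suitable $C_2\ge e$. Let $K$ be the largest index with
$\sqrt s\,\epsilon_K\ge1$; if there is none, there is nothing to prove. Then $(3/2)^K\le\log s$,
and $\tau_k\ge\sigma_k\ge s^{-1/2}$ for $1\le k\le K$.

\emph{The unread columns.} Apply Gram--Schmidt to $r^0,r^1,\dots$ to obtain orthonormal vectors
$y_1,y_2,\dots$, making a measurable choice at any degenerate step. Let $U$ be the complement of
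$I_{j-1}$. Reveal $b$, $A_{I_{j-1}}$ and $A^\top y_1,\dots,A^\top y_{j-1}$. These data determine
$y_j$.

The revealed data are adaptively chosen linear observations of $A$. Hence $A_U$ is distributed as
a Gaussian matrix conditioned on $A_Ux_U^*$ and on $A_U^\top y_l$ for $l<j$. As in
\cite{Bolthausen,BM}, it follows that
\begin{equation}\label{unread}
\sqrt m\,A_i^\top y_j=g_i^j+\vartheta_jx_i^*\quad(i\in U),\qquad
\vartheta_j=\frac{\sqrt m\,\langle A_Ux_U^*,y_j\rangle-\langle x_U^*,g_U^j\rangle}{\|x_U^*\|^2},
\end{equation}
with $\vartheta_j=0$ if $x_U^*=0$. After adding auxiliary randomness, each $g^j$ is $N(0,I_n)$
given the past. So $g^1,\dots,g^K$ are independent.

\emph{A good event.} For $k\le K$ and $\varepsilon\in\{\pm1\}^k$, define
\begin{align*}
\mathcal Q_k&=\{i\in S^*:\ t_i\le\tau_k,\ |g_i^j|\le1\text{ for all }j\le k\},\\
\mathcal L_\varepsilon&=\{i\notin S^*:\ \varepsilon_jg_i^j\ge3\text{ for all }j\le k\}.
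\end{align*}
A standard Gaussian variable $g$ has $\P(|g|\le1)>1/2$ and $\P(g\ge3)^K\ge(\log s)^{-16.4}$.
Also $2^K\le(\log s)^2$. By (G1), \eqref{band} and Chernoff bounds, the following hold for all
such $k$ and $\varepsilon$ with probability at least $1-1/s$, when $s$ is large:
\[
\|A_{S^*}\|\le2,\qquad\|g^k_{S^*}\|\le2\sqrt m,\qquad
|\mathcal L_\varepsilon|>\frac n{(\log s)^{17}},\qquad
|\mathcal Q_k\cap\mathcal B(\tau_k)|\ge\frac{2^{-k}s\tau_k}{4\mu}.
\]
The last bound implies $\|x^*_{\mathcal Q_k}\|\ge\sqrt s\,\sigma_k$. It therefore suffices to
show that $\mathcal Q_k\cap I_k=\emptyset$.

\emph{The induction.} Assume this for all smaller indices. Then \eqref{unread} gives
$|\vartheta_j|\le4\sqrt m/(\sqrt s\,\sigma_{j-1})=1/\tau_j$ for $j\le k$. Write
$r^{k-1}=\sum_{j\le k}u_jy_j$. If $u=0$, no index is added. Otherwise let $\varepsilon$ be a sign
vector of $u$.

Every $i\in\mathcal Q_k$ lies outside $I_{k-1}$ and satisfies
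$\sqrt m\,|A_i^\top r^{k-1}|\le2\|u\|_1$. Every $l\in\mathcal L_\varepsilon\setminus I_{k-1}$
satisfies $\sqrt m\,A_l^\top r^{k-1}\ge3\|u\|_1$. So adding $i$ would force
$\mathcal L_\varepsilon\subseteq I_k$, which contradicts the bound on $|I_k|$.
\end{proof}

Together with Corollary \ref{cor:upper}, this determines the cost of exact recovery.

\begin{corollary}
Let $q=0$, $\nu=0$ and $1<\rho<3/2$, and let Assumption \ref{ass} hold. Let
$m=\lceil C_0s\log n\rceil$ and $n^c\le s\le n^{1-c}$ for a fixed $c>0$. With probability
tending to one, Algorithm \ref{alg} with the parameters of Theorem \ref{thm:upper} recovers $x^*$
within $\log_\rho\log s+O(1)$ iterations. With probability tending to one, any given gradient
pursuit that reads at most $n/(\log s)^{17}$ columns needs at least
$\log_{3/2}\log s-O(\log\log\log s)$ iterations.
\end{corollary}

\subsection{The limit $2-q$}
\begin{theorem}\label{thm:bias}
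Let $q\in(0,1)$, $\alpha_0\in(0,1]$ and $C_3s\log n\le m\le n/16$, where $C_3$ is a large absolute
constant. Let $x^*$ satisfy Assumption \ref{ass}. There is $c=c(q,\mu,\alpha_0)>0$ such that the
following holds with probability at least $1-1/n$.

Consider any run of Algorithm \ref{alg} with $\alpha_k\in[\alpha_0,1]$ and arbitrary $\theta_k>0$,
and put $E_k=\|x^k-x^*\|/\sqrt s$. If $|S_{k-1}|,|S_k|\le2s$ and $E_{k-1}\le c$, then
\[
E_k\ge c\,\big(\sqrt{s/m}\;E_{k-1}\big)^{2-q}.
\]
\end{theorem}
\begin{proof}
With the stated probability, $\frac12\|v\|^2\le\|Av\|^2\le\frac32\|v\|^2$ for all $4s$-sparse $v$
\cite[Chapter 9]{FR}, and by (G1), $\|A^\top r\|^2\ge n\|r\|^2/(4m)$ for all $r\in\R^m$.

\emph{The threshold cannot be small.} The indices in $S_{k-1}\cup S_k$ contribute at most
$\frac32\|r^{k-1}\|^2$ to $\|A^\top r^{k-1}\|^2$. Hence some other index $i$ has
$|A_i^\top r^{k-1}|\ge\|r^{k-1}\|/\sqrt{8m}$. This index was not selected, so
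$\alpha_k|A_i^\top r^{k-1}|\le\frac32\theta_k$. Therefore
\begin{equation}\label{thetalow}
\theta_k\ge\tfrac{\alpha_0}6\sqrt{s/m}\;E_{k-1}.
\end{equation}

\emph{The bias cannot be small.} We may assume that $E_{k-1},E_k\le1/(200\mu)$. At least $s/2$
indices satisfy $1/(4\mu)<t_i\le2\sqrt\mu$. Since $\|P_{S^*}(z^k-x^*)\|\le3\sqrt s\,E_{k-1}$, at
least $s/4$ of them also satisfy $|z_i^k-x_i^*|\le t_i/5$ and $|x_i^k-x_i^*|\le t_i/5$.

Each such $i$ lies in $S_k$. By \eqref{prox}, it satisfies $|w_i^k|\le3\sqrt\mu$ and
$(1-q)x_i^k/w_i^k\le\frac34(2-q)$. Equation \eqref{newton} then gives
\[
|A_i^\top r^k|=q\lambda_k|w_i^k|^{q-1}\Big|2-q-(1-q)\frac{x_i^k}{w_i^k}\Big|
\ge\frac q4(3\sqrt\mu)^{q-1}\lambda_k .
\]
Since $\|A_{S^*}^\top r^k\|\le\frac32\sqrt s\,E_k$, we obtain
$E_k\ge c'\lambda_k\ge c'\theta_k^{2-q}$ for some $c'=c'(q,\mu)>0$. Now use \eqref{thetalow}.
\end{proof}

\begin{remark}
The lower bounds contain the ratio $s/m$, which is absent from Theorem \ref{thm:upper}. When $m$
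is of order $s\log n$, this changes iteration counts by $O(\log\log\log n)$ and does not affect
the orders. There is no conflict with the quadratic rate in \cite{ZXWP}, which concerns the final
approach to a local minimizer for a fixed $\lambda$.
\end{remark}

\section{Conclusion}\label{sec:con}
For Gaussian measurements with $m\ge C_0s\log n$ and signals satisfying Assumption \ref{ass},
Newton pursuit with continuation is superlinear while it is still finding the support. It attains
every order below $\min\{3/2,2-q\}$, and the lower bounds of Section \ref{sec:sharp} rule out
larger orders under their stated restrictions. Missed small entries set the limit for $q\le1/2$,
and shrinkage bias sets it for $q>1/2$. We have not treated the endpoint order itself,
non-Gaussian matrices or losses other than least squares, and the constants have not been
optimized.

\begin{thebibliography}{99}\small
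\bibitem{ZXWP} S. Zhou, X. Xiu, Y. Wang, D. Peng. Revisiting $L_q$ $(0\le q<1)$ norm regularized
optimization. arXiv:2306.14394.
\bibitem{Foucart} S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing.
SIAM J. Numer. Anal. 49 (2011).
\bibitem{BFH} J.-L. Bouchot, S. Foucart, P. Hitczenko. Hard thresholding pursuit algorithms:
number of iterations. Appl. Comput. Harmon. Anal. 41 (2016).
\bibitem{JJL} Y. Jiao, B. Jin, X. Lu. A primal dual active set with continuation algorithm for the
$\ell^0$-regularized optimization problem. Appl. Comput. Harmon. Anal. 39 (2015).
\bibitem{HJLL} J. Huang, Y. Jiao, Y. Liu, X. Lu. A constructive approach to $L_0$ penalized
regression. J. Mach. Learn. Res. 19 (2018).
\bibitem{ZLLWY} Y. Zhang, Z. Li, S. Liu, X. Wang, J. Yin. Rethinking hard thresholding pursuit:
full adaptation and sharp estimation. arXiv:2501.02554.
\bibitem{ZXQ} S. Zhou, N. Xiu, H.-D. Qi. Global and quadratic convergence of Newton
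hard-thresholding pursuit. J. Mach. Learn. Res. 22 (2021).
\bibitem{ZPX} S. Zhou, L. Pan, N. Xiu. Newton method for $\ell_0$-regularized optimization.
Numer. Algorithms 88 (2021).
\bibitem{SMZ} Z.-F. Sun, N. Meng, Y.-B. Zhao. Sparse descent subspace-Newton thresholding
algorithm for sparse optimization problems. arXiv:2610.41318.
\bibitem{HLMY} Y. Hu, C. Li, K. Meng, X. Yang. Linear convergence of inexact descent method and
inexact proximal gradient algorithms for lower-order regularization problems. J. Global Optim. 79
(2021).
\bibitem{WPY} Y. Wu, S. Pan, X. Yang. A regularized Newton method for $\ell_q$-norm composite
optimization problems. SIAM J. Optim. 33 (2023).
\bibitem{DDFG} I. Daubechies, R. DeVore, M. Fornasier, C. S. G\"unt\"urk. Iteratively reweighted
least squares minimization for sparse recovery. Comm. Pure Appl. Math. 63 (2010).
\bibitem{LXY} M.-J. Lai, Y. Xu, W. Yin. Improved iteratively reweighted least squares for
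unconstrained smoothed $\ell_q$ minimization. SIAM J. Numer. Anal. 51 (2013).
\bibitem{XGWZ} Z. Xu, H. Guo, Y. Wang, H. Zhang. Representative of $L_{1/2}$ regularization among
$L_q$ $(0<q\le1)$ regularizations: an experimental study based on phase diagram. Acta Automatica
Sinica 38 (2012).
\bibitem{Bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations
for the Sherrington--Kirkpatrick model. Comm. Math. Phys. 325 (2014).
\bibitem{BM} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with
applications to compressed sensing. IEEE Trans. Inform. Theory 57 (2011).
\bibitem{CCPV} M. Celentano, C. Cheng, A. Pananjady, K. A. Verchand. State evolution beyond
first-order methods I: rigorous predictions and finite-sample guarantees. arXiv:2507.19611.
\bibitem{CPT} K. A. Chandrasekher, A. Pananjady, C. Thrampoulidis. Sharp global convergence
guarantees for iterative nonconvex optimization with random data. Ann. Statist. 51 (2023).
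\bibitem{FR} S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing.
Birkh\"auser, 2013.
\bibitem{SW} G. R. Shorack, J. A. Wellner. Empirical Processes with Applications to Statistics.
Wiley, 1986.
\bibitem{AW} J.-M. Aza\"is, M. Wschebor. Level Sets and Extrema of Random Processes and Fields.
Wiley, 2009.
\bibitem{NT} D. Needell, J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and
inaccurate samples. Appl. Comput. Harmon. Anal. 26 (2009).
\end{thebibliography}

\end{document}
% Typographical correction: in the definition of v in Section 4.1, read \omega for \om.
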